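\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Peel}{\textnormal{\textsc{Peel}}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tr}{\mathrm{tr}}

\title{Per-instance Differential Privacy When People Can Opt Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
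Per-instance differential privacy (pDP) measures what a release reveals about one person in one fixed data set. If people withdraw when their loss is too large, the data set is no longer fixed. Each departure exposes others, and the resulting cascade can reveal a person whose quoted loss is zero. Wang (2017) asked what can be promised in this situation. We give an answer for least squares, where pDP is governed by leverage and residual. We give each person one independent random ``patience'' and prove that the outcome of the whole cascade is then private. If the tolerated leverage is $\tau$, adding any one person changes the law of the set of \emph{other} survivors by only $\epsilon=\tilde O(\sqrt\tau)$, in the sense of $(\epsilon,\delta)$-DP. This holds for every data set, whatever its dimension, scale or conditioning, and however many people leave. For posterior sampling, the added loss is at most a polylogarithmic factor times the quoted one. As a consequence, every algorithm whose pDP is controlled by leverage and residual becomes worst-case DP after one affine-invariant, polynomial-time filter that never aborts. Earlier filters for these criteria give up after $O(\log(1/\delta)/\epsilon)$ outliers. We also show how to tell all survivors their losses privately, and we locate a sharp threshold at which participation collapses for Gaussian features.
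\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dmns} assigns one worst-case loss to an algorithm. Per-instance DP \citep{wang} assigns a loss to each person in each data set. For linear regression, Wang showed that one posterior sample (OPS) costs a person roughly
\[
\sqrt{\text{her leverage}}\;\times\;|\text{her residual}|,
\]
up to scaling and logarithms. For most people this is far below the worst case, which is infinite when the data are unbounded. It is natural to act on this information: let each person state a tolerance, and drop her record if her loss exceeds it.

Doing so undermines the calculation it rests on. When the most exposed people leave, others become exposed, which \citet{onion} call the \emph{privacy onion effect}. The cascade can last as many rounds as there are people. It is also a new channel of leakage, because one person's record affects who \emph{else} stays. A pDP calculation on the final data set holds the others fixed and misses this channel. \citet{wang} closed by asking how losses can be reported in the presence of dummy users, and what can be promised when the reports change who participates. We study the following form of the problem.
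\begin{center}
\textsf{If everyone may leave when exposed, does anyone get the privacy she was quoted?}
\end{center}
With exact thresholds the answer is no. We show that a little randomness turns it into yes, up to logarithmic factors, on every data set. We make three contributions.
\begin{enumerate}
\item We prove that the outcome of a randomized opt-out cascade is private, with loss $\tilde O(\sqrt\tau)$ at leverage tolerance $\tau$ (Theorem~\ref{thm:main}). People may choose different tolerances above a common floor. Each person's guarantee depends on her own choice and on nothing about the others. The underlying reason is that a person's largest effects on all the others, over the entire cascade, are controlled by her own last leverage score.
\item We obtain a pDP to DP conversion that needs no assumption on the data and no test that can fail (Corollary~\ref{cor:convert}). It applies to OPS with unbounded features and responses. It also releases sums and second moments of arbitrary vectors, with noise shaped by the retained vectors themselves.
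\item We describe who stays. When only leverage matters, the survivors form an approximate equilibrium that contains every self-sustaining group with a little slack. We bound the number of departures, show that participation can collapse discontinuously, and give private reports to all survivors.
\end{enumerate}

The scope is limited in several ways. A trusted curator holds all records, runs the cascade on people's behalf, and announces only its outcome. Departures are final. Tolerances are placed on leverage and residual separately, rather than on their product. We work in exact real arithmetic and have not optimized constants or logarithms. Finally, we do not remove the selection bias caused by departures, which was Wang's third question.

\subsection{Symbols and notations}
A record is $z_i=(x_i,y_i,c_i)$, with features $x_i\in\R^d$, response $y_i\in\R$ and a personal tolerance multiplier $c_i\ge1$. A data set $Z$ is a set of labelled records, and $n\ge2$ is a public upper bound on its size. We write $S+z$ and $S-z$ for adding and deleting a record, with $S-z=S$ if $z\notin S$.

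For a data set $S$, let $\Pi^S$ and $\Gamma^S$ be the orthogonal projections onto the column spaces of $X_S$ and $[X_S,\mathbf y_S]$. Let $r^S=(I-\Pi^S)\mathbf y_S$, $\RSS(S)=\|r^S\|^2$ and $u^S=r^S/\|r^S\|$, with $u^S=0$ if $r^S=0$. Then $\Gamma^S=\Pi^S+u^S(u^S)^T$. For $i\in S$, the \emph{leverage}, \emph{residual share} and \emph{joint leverage} are
\[
h_i(S)=\Pi^S_{ii},\qquad s_i(S)=(u_i^S)^2,\qquad g_i(S)=\Gamma^S_{ii}=h_i(S)+s_i(S).
\]
No rank condition is imposed.

We write $U\approx_{\epsilon,\delta}V$ if $\P(U\in E)\le e^\epsilon\P(V\in E)+\delta$ for all events $E$, and likewise with $U$ and $V$ exchanged. An algorithm $\cA$ is $(\epsilon,\delta)$-pDP for $(Z,z)$ if $\cA(Z+z)\approx_{\epsilon,\delta}\cA(Z)$. It is $(\epsilon,\delta)$-DP if this holds for all pairs with $|Z+z|\le n$. Throughout, $0<\delta\le1/3$ and $L=\log(1/\delta)$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(n/\delta)$.

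\subsection{Related work}

\paragraph{Acting on individual losses.}
\citet{rw} publish per-instance losses of objective perturbation privately, for a data set that does not react to them. The filter of \citet{fz} drops people whose budget is spent, but each decision may depend only on that person's record and on earlier public outputs. \citet{side} show by attacks that filters which look at other people's records can void a DP guarantee. Participation games under DP were studied by \citet{gl} and recently by \citet{bassily}. There, privacy depends on the number of participants and on noise levels, rather than on the contents of other people's records.

\paragraph{Private outlier removal.}
Repeated removal of high-leverage points was analyzed without privacy by \citet{dv}. The closest work to ours is \citet{kdh}, who run this procedure with a noisy threshold for each record. \citet{bhs} average over thresholds instead, and \citet{issp} extend that approach to residuals. All three use propose-test-release \citep{dl}: they abort unless the number of outliers is $O(\log(1/\delta)/\epsilon)$, and their stability bounds rely on that number being small. The form of our guarantee, that the retained set is indistinguishable apart from the added record, also appears in FriendlyCore \citep{friendly} for a one-round filter based on a pairwise predicate. \citet{kmv} tolerate a constant fraction of outliers when the inliers satisfy certifiable moment conditions. Table~\ref{tab:filters} compares the filters.

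\begin{table}[ht]
\centering
\caption{Private filters.}\label{tab:filters}
\begin{tabular}{lll}
\toprule
& Removal criterion & Removals allowed\\
\midrule
\citet{fz} & own record, public outputs & any number\\
\citet{friendly} & pairwise predicate & one round\\
\citet{kdh}; \citet{bhs} & leverage & $O(L/\epsilon)$, else abort\\
\citet{issp} & leverage and residual & $O(L/\epsilon)$, else abort\\
This paper & leverage and residual & any number, any depth\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Tools.}
Our departure rule is a continuous-time relative of the sparse vector technique \citep{svt}, and coincides with the frailty model of \citet{vaupel}. \citet{mat} run one sparse vector instance per vertex to peel a graph, where an edge affects only two instances. Here one record affects every instance, by amounts that depend on the history. Lemma~\ref{lem:compose} handles this, in the spirit of concurrent composition \citep{lyu}. Lemma~\ref{lem:max} applies the classical maximal inequality of \citet{rademacher} and \citet{menchoff}.

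\section{Opting out}

Fix public base tolerances $\tau$ and $\nu$ with $1/n\le\nu\le\tau$. On well-behaved data, joint leverages are $\tilde O(d/n)$ and residual shares are $\tilde O(1/n)$. These are the values to keep in mind for $\tau$ and $\nu$.

\begin{definition}[Exposure]
The exposure of $i\in S$ is
\[
e_i(S)=\max\Big\{\frac{g_i(S)}{c_i\tau},\ \frac{s_i(S)}{c_i\nu}\Big\}.
\]
Person $i$ wishes to leave when $e_i(S)>1$. The set $S$ is \emph{settled} if $e_i(S)\le2$ for all $i\in S$.
\end{definition}

Joint leverage can only increase when others leave (Lemma~\ref{lem:delete}). Hence the subsets $S\subseteq Z$ with $g_i(S)\le c_it$ for all $i\in S$ are closed under union. We call the largest one $\Core(t)$. When $\nu=\tau$, the residual criterion is redundant and exact opting out ends at $\Core(\tau)$, the largest equilibrium of the participation game. When $\nu<\tau$, exposures can move in both directions and the order of departures matters.

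\begin{example}[Exact thresholds leak]
Let $\tau=\nu=1/m$. Take $m$ identical records $(1,1,1)$, of which $m-1$ belong to dummy users, and release the minimum-norm least squares fit to the survivors. Nobody leaves and the output is $1$. Deleting the real user from the final data set does not change the fit, so her pDP loss is zero. Had she been absent from the start, however, every leverage would have been $1/(m-1)>\tau$. Everyone would have left and the output would have been $0$. Her presence is revealed with certainty.
\end{example}

For monotone criteria, a short argument shows that randomness can repair this. The process below is the cost-sharing mechanism of \citet{ms} with random bids.

\begin{proposition}[Monotone games]\label{prop:monotone}
Let $\phi_i(S)\ge0$, for $i\in S$, be nonincreasing in $S$, and let $\sum_{i\in S}\phi_i(S)$ be nondecreasing in $S$. Suppose each person independently shows up with probability $p$ and has an exponential tolerance $t_i$ with mean $\tau$. Let $F(Z)$ be the largest set $S$ of people who showed up such that $\phi_i(S)\le t_i$ for all $i\in S$. Then for all $Z$, $z$ and $S$,
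\[
(1-p)\,\P[F(Z)=S]\le\P[F(Z+z)-z=S]\le(1+p)\,\P[F(Z)=S].
\]
\end{proposition}

This covers leverage scores, which sum to the rank, and the Shapley values of any monotone submodular function. But it needs $p=O(\epsilon)$, so it discards most of the data, and it does not cover residuals. Our main result removes both restrictions.

\section{The cascade can be made private}

Choose any $k\ge4\log_2(n/\delta)$ and put
\[
\ell=1+\lceil\log_2n\rceil,\qquad K=k\ell,\qquad \omega=(n/\delta)^{4/k}\in(1,2].
\]
Bounds written with $\tilde O$ refer to the smallest such $k$. While the current set is $S$, person $i\in S$ accumulates discomfort at the rate
\begin{equation}\label{eq:rate}
\lambda_i(S)=a_i(S)+b_i(S),\qquad a_i(S)=\Big(\frac{g_i(S)}{c_i\tau}\Big)^{K},\qquad b_i(S)=\Big(\frac{s_i(S)}{c_i\nu}\Big)^{k}.
\end{equation}

\begin{algorithm}[h]
\caption{\Peel: opting out with random patience}
\begin{algorithmic}
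\STATE \textbf{Input:} a data set $Z$ with at most $n$ records, and parameters $\tau,\nu,k$.
\STATE 1. For each $i\in Z$, independently draw a patience $\zeta_i$ with $\P(\zeta_i>v)=1/(1+v)$ for $v\ge0$.
\STATE 2. Draw an independent deadline $T\sim\mathrm{Exp}(1)$ and set $S_0=Z$.
\STATE 3. Let time run. Remove $i$ from the current set $S_t$ when $\int_0^t\lambda_i(S_v)\,dv$ reaches $\zeta_i$.
\STATE \textbf{Output:} $S_T$.
\end{algorithmic}
\end{algorithm}

Rates are constant between departures, so \Peel{} needs at most $n$ least squares fits. It is unchanged by invertible linear maps of the features, by rescaling the response, and by adding a linear function of the features to the response.

\begin{theorem}[Privacy of the cascade]\label{thm:main}
Let
\[
\epsilon_*=700\,k\ell^2L\sqrt\tau=\tilde O(\sqrt\tau).
\]
For every data set $Z$ with $|Z|<n$ and every record $z$ with $c_z\epsilon_*\le1$,
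\[
\Peel(Z+z)-z\ \approx_{\,c_z\epsilon_*,\ 18\delta}\ \Peel(Z).
\]
\end{theorem}

Thus all the other people together learn little about $z$ from seeing which of them were kept. This remains true if they chose their records and tolerances in order to attack her. The randomness moves the thresholds only by the factor $\omega$, which can be brought close to $1$ by increasing $k$.

\begin{proposition}[Who stays]\label{prop:stay}
Let $S=\Peel(Z)$.
\begin{enumerate}
\item With probability at least $1-\delta$, everyone who leaves has exposure above $1/\omega$ when she leaves.
\item With probability at least $1-2\delta$, every $i\in S$ has $e_i(S)\le\omega$. In particular, $S$ is settled.
\item Suppose $\nu=\tau$ and both events hold. Then $\Core(\tau/\omega)\subseteq S\subseteq\Core(\omega\tau)$, and $e_i(S+i)>1/\omega$ for every $i\in Z\setminus S$.
\end{enumerate}
\end{proposition}

\begin{corollary}[pDP to DP conversion]\label{cor:convert}
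Fix $z$ with $c_z\epsilon_*\le1$, and let $\epsilon_\cA\le1$. Suppose $\cA$ is $(\epsilon_\cA,\delta)$-pDP for $(S-z,z)$ whenever $S\ni z$ is settled. Then for every $Z$ with $|Z|<n$,
\[
\cA(\Peel(Z+z))\ \approx_{\,\epsilon_\cA+c_z\epsilon_*,\ 52\delta}\ \cA(\Peel(Z)).
\]
The same holds if the set of survivors other than $z$ is revealed along with the output.
\end{corollary}

The hypothesis concerns only members of settled data sets, and the conclusion holds on all inputs.

\subsection{Why the depth of the cascade does not matter}

Composing over rounds would cost a factor of up to $\sqrt n$. We compose over people instead, and charge each person once, for the largest effect that $z$ ever has on her. Three lemmas make this work. Their proofs are in Appendix~\ref{app:proofs}.

The first is not specific to regression. Consider finitely many people with independent patiences as in \Peel, and a fixed deadline. A \emph{history} records who left before the deadline and when. A \emph{rate system} gives each person a bounded measurable rate $\lambda_i(t)\ge0$ that depends only on the departures strictly before $t$. She leaves when $\Lambda_i(t)=\int_0^t\lambda_i$ reaches $\zeta_i$.

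\begin{lemma}[Composition over people]\label{lem:compose}
Let $\lambda^0,\lambda^1$ be rate systems and let $0<B\le1/8$. Suppose that for every history there are numbers $\Delta_i\ge0$, which may depend on the history, such that $\sum_i\Delta_i^2\le B^2$ and
\[
e^{-\Delta_i}\lambda_i^0(t)\le\lambda_i^1(t)\le e^{\Delta_i}\lambda_i^0(t)
\]
at all times up to the departure of $i$ or the deadline. Then the random histories $\mathcal H^0,\mathcal H^1$ of the two systems satisfy $\mathcal H^0\approx_{12BL,\,\delta}\mathcal H^1$.
\end{lemma}

The second lemma says that the effect of $z$ on the rate of $i$ is governed by off-diagonal entries of the two projections. There is also an additive error, which is tiny compared with the rate of the deadline plus the rate of $z$ herself.

\begin{lemma}[Effect on one person]\label{lem:one}
Let $c=c_z$. Assume $c\sqrt\tau\le1/32$ and $g_z(S+z)\le2c\tau$. For $i\in S$, put $m_i=|\Pi^{S+z}_{iz}|+|\Gamma^{S+z}_{iz}|$. Then there is a number $\tilde\lambda_i(S)$, within a factor $\exp(20K\sqrt c\,m_i)$ of $\lambda_i(S)$, such that
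\[
|\tilde\lambda_i(S)-\lambda_i(S+z)|\le2^{-k}\big(1+\lambda_z(S+z)\big).
\]
\end{lemma}

At any one time, $\sum_i\Pi_{iz}^2=h_z$. During a cascade, however, $z$ can affect different people at different times. The third lemma shows that taking the worst time for each person costs only logarithmic factors.

\begin{lemma}[Maximal inequality]\label{lem:max}
For every chain $A_0\supsetneq A_1\supsetneq\dots\supsetneq A_m\ni z$ with $|A_0|\le n$,
\[
\sum_{i\in A_0-z}\ \max_{j:\,i\in A_j}\big(\Pi^{A_j}_{iz}\big)^2\le\ell^2\,h_z(A_m).
\]
The same holds with $\Gamma$ and $g$ in place of $\Pi$ and $h$.
\end{lemma}

One difficulty remains. At the start, or during a collapse, the leverage of $z$ can be close to $1$ while others are leaving ahead of her. Lemma~\ref{lem:one} then fails, and the order of departures is not private. This is why the exponent $K$ is larger than $k$. Such episodes are so fast that only the monotone terms $a_i$ act during them, and a coupling shows that the outcome is almost always the same as if $z$ had left first.

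\section{Case study: linear regression with opt-outs}

\subsection{Posterior sampling on the survivors}

We use OPS with a flat prior, inverse temperature $\gamma$ and an estimated noise level:
\begin{equation}\label{eq:ops}
\tilde\theta\sim\cN\Big(X_S^+\mathbf y_S,\ \frac{\RSS(S)}{\gamma n}(X_S^TX_S)^+\Big),\qquad S=\Peel(Z).
\end{equation}
Here $+$ denotes the pseudoinverse, and $\tilde\theta=0$ if $S$ is empty.

\begin{proposition}\label{prop:ops}
Let $\epsilon_{\rm OPS}=C\big[\sqrt{\gamma n\nu\tau L}+(\tau+\nu\sqrt d)L\big]$.
\begin{enumerate}
\item \textbf{Privacy.} For every $Z$ with $|Z|<n$, and every $z$ with $\epsilon_z:=c_z(\epsilon_{\rm OPS}+\epsilon_*)\le1$, the whole procedure \eqref{eq:ops} is $(\epsilon_z,52\delta)$-pDP for $(Z,z)$.
\item \textbf{Efficiency.} Let $\epsilon\le1$, let all $c_i=1$, and let $n\ge(d/\epsilon^2)\log^C(n/\delta)$. There are $\tau,\nu,\gamma$, depending only on $n,d,\epsilon,\delta$, for which \eqref{eq:ops} is $(\epsilon,52\delta)$-DP and the following holds. Suppose the $n$ records are i.i.d.\ with $x\sim\cN(0,\Sigma)$ and $y\mid x\sim\cN(x^T\theta_0,\sigma^2)$, for any $\Sigma\succ0$, $\theta_0$ and $\sigma>0$. Then with probability at least $1-2\delta$, $\tilde\theta$ equals an unbiased estimator $\bar\theta$ with
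\[
\E\big[\|\bar\theta-\theta_0\|^2\mid X\big]\le\Big(1+\tilde O\Big(\frac d{n\epsilon^2}\Big)\Big)\,\sigma^2\,\tr\big[(X^TX)^{-1}\big].
\]
\end{enumerate}
\end{proposition}

The term $c_z\epsilon_{\rm OPS}$ is the quote that one would compute by ignoring the cascade. Since $n\nu\ge1$, we have $\epsilon_*/\epsilon_{\rm OPS}=\tilde O(\gamma^{-1/2})$. So the cascade costs at most a polylogarithmic factor for $\gamma\ge1$, and it is of lower order once $\gamma$ exceeds a power of $\log(n/\delta)$. The value $\epsilon_z$ can be promised before any data are collected.

The rate in the second statement is the one that \citet{wang} proved under pDP and \citet{issp} attained under DP on outlier-free data. We include it to show that allowing unlimited departures costs only logarithmic factors on such data.

\subsection{Telling people their losses}

The pDP loss of a survivor under the Gaussian in \eqref{eq:ops} is bounded in terms of $g_i(S)$ and $u^S_i$; see \eqref{eq:ab}. With independent standard normals $\xi_i,\xi_i'$, send each survivor the two numbers
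\[
g_i(S)+\alpha c_i\tau\,\xi_i\qquad\text{and}\qquad u_i^S+\alpha\sqrt\nu\,\xi_i'.
\]
The noise is at most an $\alpha$ fraction of the corresponding tolerance.

\begin{proposition}\label{prop:report}
Suppose $\epsilon_z':=c_z(\epsilon_*+C\sqrt{\tau L}/\alpha)\le1$. Then the reports sent to everyone other than $z$ are together $(\epsilon'_z,52\delta)$-pDP for $(Z,z)$, for every $Z$ with $|Z|<n$.
\end{proposition}

This is joint DP in the sense of \citet{kpru}. The number of dummy users enters only through logarithms.

\subsection{How many people leave}

Let $M(S)=[X_S,\mathbf y_S]^T[X_S,\mathbf y_S]$. The volume argument of \citet{dv} extends to our two criteria.

\begin{proposition}\label{prop:count}
Suppose $M(S)\succeq M(Z)/\kappa$ for every $S\subseteq Z$ that omits at most $m$ records, where the integer $m$ satisfies
\[
m>2\Big(\frac{d+1}\tau+\frac1\nu\Big)\log\kappa.
\]
Then with probability at least $1-\delta$, fewer than $m$ people leave.
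\end{proposition}

The quantity $\kappa$ is affine invariant and enters only through its logarithm, so very heavy tails are allowed. If the tolerances are too strict, participation does not decline gradually.

\begin{proposition}[A sharp threshold]\label{prop:threshold}
Fix $d$ and $t\ge1$. Let $x_1,\dots,x_n$ be i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma\succ0$, and let $y_i=0$, $c_i=1$ and $\tau=\nu=t/n$. Let $n\to\infty$, $\delta\to0$ and $\omega\to1$. Define
\[
t_*=\min_{\rho>0}\frac{\rho}{\P(\chi^2_{d+2}\le\rho)},
\]
and let $\rho_*$ attain the minimum. With probability tending to $1$, everyone leaves if $t<t_*$, and at least a fraction $\P(\chi^2_d\le\rho_*)-o(1)$ stays if $t>t_*$.
\end{proposition}

For $d=1$ we have $t_*\approx4.67$, and $\P(\chi_1^2\le\rho_*)\approx0.83$.

\subsection{Sums and second moments of arbitrary vectors}

Take $y_i=0$, $c_i=1$ and $\nu=\tau$, and write $G(S)=\sum_{i\in S}x_ix_i^T$. The vectors are arbitrary. For example, they can be the gradients of any smooth learning problem at a public iterate.

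\begin{corollary}\label{cor:moments}
Let $\epsilon$ be below a small absolute constant, let $\epsilon_*\le\epsilon$, and let $S=\Peel(Z)$.
\begin{enumerate}
\item Releasing $\sum_{i\in S}x_i+\cN\big(0,\,\tau L\epsilon^{-2}G(S)\big)$ is $(O(\epsilon),52\delta)$-DP.
\item Let $\alpha\in(0,1)$ and suppose also that $\tau\le\alpha\epsilon/(L\sqrt{d+L})$. There is an $(O(\epsilon),52\delta)$-DP polynomial-time estimate $\hat G$ such that, on every data set, with probability at least $1-4\delta$,
\[
(1-\alpha)\,G\big(\Core(\tau/2)\big)\preceq\hat G\preceq(1+\alpha)\,G\big(\Core(2\tau)\big).
\]
\end{enumerate}
\end{corollary}

No clipping norm or eigenvalue bound is needed. The core may lie in an unknown subspace and may be a small minority of the data.

\section{Concluding discussion}

A per-instance loss is computed with everyone else held fixed, and it stops being a guarantee once participation depends on it. We have shown that in least squares, one random variable per person restores the guarantee on every data set. The same procedure is a private outlier filter with no limit on the number of outliers.

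Several questions remain. First, Lemma~\ref{lem:compose} holds for any model, but Lemma~\ref{lem:max} uses the fact that deletions in least squares produce nested subspaces. We do not know an analogue for non-quadratic losses. Second, $\sqrt\tau$ matches the quoted loss of OPS, but we have not shown that it is optimal among filters that keep the whole core. Third, the survivors fit the model better than the population does. Proposition~\ref{prop:count} limits how many people are missing, but correcting for them appears to need either a model or some information from those who left.

\appendix

\section{Proofs of technical results}\label{app:proofs}

We use two equivalent descriptions of a rate system.

\emph{Intensities.} A patience has hazard function $1/(1+v)$. So, given the past, a person who is still present leaves with intensity $\lambda_i(t)/(1+\Lambda_i(t))$.

\emph{Marks.} We can write $\zeta_i=E_i/W_i$ with $E_i,W_i$ independent $\mathrm{Exp}(1)$ variables, because $\E e^{-vW_i}=1/(1+v)$. Given $W=(W_i)$, person $i$ leaves with intensity $W_i\lambda_i(t)$. To realize this, give her a Poisson process of marks $(t,v)\in[0,\infty)^2$ of intensity $W_i$, and remove her at the first mark with $v\le\lambda_i(t)$. In particular, given $W$, \Peel{} is a continuous-time Markov chain that is stopped at rate $1$.

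\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Condition on which members of $Z$ show up, and call that set $Z$ again. Put $\Phi(S)=\sum_{i\in S}\phi_i(S)$. By monotonicity, $F(Z)=S$ exactly when both of the following hold:
\begin{itemize}
\item $t_i\ge\phi_i(S)$ for all $i\in S$;
\item there is no nonempty $U\subseteq Z\setminus S$ with $t_i\ge\phi_i(S\cup U)$ for all $i\in U$.
\end{itemize}
These events involve disjoint sets of tolerances. Hence $\P[F(Z)=S]=e^{-\Phi(S)/\tau}Q$, where $Q$ is the probability of the second event.

Suppose $z$ shows up. Then in the same way $\P[F(Z+z)=S+z]=e^{-\Phi(S+z)/\tau}Q'$, where $Q'$ is defined with $\phi_i((S\cup U)+z)$. We have $Q'\le Q$ and $\Phi(S+z)\ge\Phi(S)$, so this probability is at most $\P[F(Z)=S]$. Also, $F(Z+z)=S$ implies $F(Z)=S$. Thus $\P[F(Z+z)-z=S]$ lies between $0$ and $2\P[F(Z)=S]$. If $z$ does not show up, it equals $\P[F(Z)=S]$. Averaging proves the claim.
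\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
The likelihood of a point process is the product of its intensities at the event times, multiplied by $\exp(-\int\text{total intensity})$ \citep[Chapter 7]{dvj}. So under system $j$ a history has density $\prod_if_i^j$, where
\[
f_i^j=\frac{\lambda_i^j(t_i)}{(1+\Lambda_i^j(t_i))^2}\quad\text{if $i$ leaves at time $t_i$},\qquad f_i^j=\frac1{1+\Lambda_i^j(T)}\quad\text{if $i$ stays}.
\]
The factors $f_i^0$ and $f_i^1$ vanish together, and otherwise their ratio lies in $[e^{-3\Delta_i},e^{3\Delta_i}]$. Put $D_i=f_i^1/f_i^0-1$ and $\beta=4B\le1/2$. Since $\Delta_i\le1/8$, we have $|D_i|\le4\Delta_i$, and so $\sum_iD_i^2\le\beta^2$.

For a set $U$ of people, consider the hybrid system in which members of $U$ use $\lambda^1$ and the others use $\lambda^0$. Its density is $\prod_{i\in U}f_i^1\prod_{i\notin U}f_i^0$. Therefore $\E^0\prod_{i\in U}(1+D_i)=1$ for every $U$, where $\E^0$ is the expectation under system $0$. By inclusion--exclusion, $\E^0\prod_{i\in U}D_i=0$ for every nonempty $U$. Hence
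\[
\E^0\prod_i\Big(1-\frac{D_i}{2\beta}\Big)=1.
\]
Using $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, we get $\E^0\exp(-\sum_iD_i/(2\beta))\le e^{1/4}$. By Markov's inequality, $-\sum_iD_i\le2\beta(L+1/4)$ with probability at least $1-\delta$. On this event,
\[
\log\prod_i\frac{f_i^0}{f_i^1}\le-\sum_iD_i+\sum_iD_i^2\le2\beta L+\frac\beta2+\beta^2\le3\beta L=12BL.
\]
This gives one of the two required inequalities. The hypothesis is symmetric in the two systems, so the other follows too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Unprimed quantities refer to $S+z$ and primed ones to $S$. Note that $h_z\le g_z\le1/2$. We choose $\tilde a_i\in\{a_i,a_i'\}$ and $\tilde b_i\in\{b_i,b_i'\}$, and set $\tilde\lambda_i=\tilde a_i+\tilde b_i$.

\emph{Leverage term.} By Lemma~\ref{lem:delete} and $\Gamma_{iz}^2\le g_ig_z$,
\[
g_i\le g_i'=g_i+\frac{\Gamma_{iz}^2}{1-g_z}\le2g_i.
\]
If $g_i\le\tau/4$, then $a_i$ and $a_i'$ both lie in $[0,2^{-k}]$, and we take $\tilde a_i=a_i'$. Otherwise
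\[
0\le\log\frac{g_i'}{g_i}\le\frac{2\Gamma_{iz}^2}{g_i}\le2|\Gamma_{iz}|\sqrt{g_z/g_i}\le6\sqrt c\,m_i,
\]
and we take $\tilde a_i=a_i$.

\emph{Residual term.} If $\RSS(S+z)=0$, then $b_i=b_i'=0$. Otherwise Lemma~\ref{lem:delete} gives
\[
u_i'=q^{-1/2}\Big(u_i+\frac{\Pi_{iz}}{1-h_z}u_z\Big),\qquad q=\frac{1-g_z}{1-h_z}\in[1/2,1].
\]
Since $|\Pi_{iz}|\le\sqrt{h_z}\le\sqrt{2c\tau}$ and $c\sqrt\tau\le1/32$,
\[
\frac{|\Pi_{iz}|}{1-h_z}\le\min\Big\{2m_i,\ \frac1{8\sqrt c}\Big\}.
\]

Suppose first that $|u_i|\le|u_z|/(4\sqrt c)$. Then $s_i$ and $s_i'$ are both at most $2(3/8)^2s_z/c\le s_z/(2c)$. As $c_i\ge1$, both $b_i$ and $b_i'$ lie in $[0,2^{-k}b_z]$. We take $\tilde b_i=b_i'$.

Suppose next that $|u_i|>|u_z|/(4\sqrt c)$. Then $u_i'/u_i=q^{-1/2}(1+w)$ with $|w|\le\min\{8\sqrt c\,m_i,1/2\}$. Since $u_iu_z=\Gamma_{iz}-\Pi_{iz}$,
\[
\log\frac1q=\log\Big(1+\frac{s_z}{1-g_z}\Big)\le2s_z\le8\sqrt c\,|u_iu_z|\le8\sqrt c\,m_i.
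\]
Thus $|\log(s_i'/s_i)|\le4|w|+\log(1/q)\le40\sqrt c\,m_i$. We take $\tilde b_i=b_i$.

In all cases, $\tilde a_i$ and $\tilde b_i$ are within a factor $\exp(20K\sqrt c\,m_i)$ of $a_i'$ and $b_i'$ respectively, because $K\ge2k$. Moreover $|\tilde a_i-a_i|\le2^{-k}$ and $|\tilde b_i-b_i|\le2^{-k}b_z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $P_j=P_{A_j}$ be the projections of Lemma~\ref{lem:delete}, and let $\mathbf 1_z$ be the coordinate vector of $z$. Define
\[
w_0=(I-P_0)\mathbf 1_z,\qquad w_j=(P_{j-1}-P_j)\mathbf 1_z\quad(1\le j\le m).
\]
The ranges of the $P_j$ are nested, so these vectors are mutually orthogonal. There are at most $n$ of them. Their partial sums are $(I-P_j)\mathbf 1_z$, whose coordinate $i\in A_j$ is $\Pi^{A_j}_{iz}$. Also $\sum_j\|w_j\|^2=\|(I-P_m)\mathbf 1_z\|^2=h_z(A_m)$.

Pad the sequence with zeros to length $2^{\ell-1}$, and put $w_J=\sum_{j\in J}w_j$ for each dyadic interval $J$. Every partial sum is a sum of at most $\ell$ distinct $w_J$. By Cauchy--Schwarz,
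\[
\max_j\,(w_0+\dots+w_j)_i^2\le\ell\sum_J(w_J)_i^2.
\]
Now sum over $i$. By orthogonality, each of the $\ell$ dyadic levels contributes $h_z(A_m)$ to $\sum_J\|w_J\|^2$. For $\Gamma$, apply the same argument to the matrix $[X,\mathbf y]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $c=c_z$. The assumption $c\epsilon_*\le1$ implies $c\sqrt\tau\le1/32$. We compare four processes.
\begin{itemize}
\item Process 0 is \Peel{} on $Z$.
\item Process 1 is \Peel{} on $Z+z$.
\item Process 2 is Process 1, except that $z$ is removed at once if her joint leverage ever exceeds $2c\tau$, including at time $0$.
\item Process 3 is Process 2, except that while the current set is $S+z$, each $i\in S$ uses the rate $\tilde\lambda_i(S)$ of Lemma~\ref{lem:one}.
\end{itemize}

\paragraph{Step 1: the outputs of Processes 1 and 2 are within $3\delta$ in total variation.}
Condition on $W$. Run the two processes together until, before the deadline, they first reach a set $A\ni z$ with $g_z(A)>2c\tau$. If this never happens, the outputs agree. Otherwise restart the clock. From now on both follow the same Markov chain, one from $A$ and the other from $A-z$. We show that they can be made to meet within time
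\[
\eta=\frac{\delta}{2n^{k+1}}.
\]

Use a common deadline and common marks, with separate Poisson processes for the terms $a_i$ and $b_i$. Since $s_i\le1$ and $c_i\nu\ge1/n$, we always have $b_i\le n^k$. So, except with probability $\eta(1+n^k\sum_iW_i)$, the interval $[0,\eta]$ contains neither the deadline nor a $b$-mark of height at most $n^k$. In that case the two processes coincide on $[0,\eta]$ with the chains $U_t$ and $V_t$ that use only the $a$-marks and start from $A$ and $A-z$.

The rate $a_i(S)$ is nonincreasing in $S$. Hence a mark that removes $i$ from a larger set also removes her from a smaller one, and these chains preserve inclusion. In particular $V_t\subseteq U_t$, and once the two are equal they stay equal. Therefore
\begin{equation}\label{eq:meet}
\eta\,\P(U_\eta\ne V_\eta)\le\int_0^\eta\big(\E|U_t|-\E|V_t|\big)\,dt.
\end{equation}
Let $\sigma$ be the time at which $z$ leaves $U_t$. Until then her intensity is at least $W_za_z(A)\ge W_z2^K$, so $\E\sigma\le2^{-K}/W_z$. We have $U_\sigma\subseteq A-z$. The strong Markov property and preservation of inclusion give $\E|U_{\sigma+t}|\le\E|V_t|$. Thus
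\[
\int_0^\eta\E|U_t|\,dt\le n\,\E\sigma+\int_0^\eta\E|U_{\sigma+t}|\,dt\le\frac n{W_z2^K}+\int_0^\eta\E|V_t|\,dt.
\]
By \eqref{eq:meet}, $\P(U_\eta\ne V_\eta)\le n/(\eta W_z2^K)$.

These bounds do not depend on $A$. Average over $W$, using $\P(W_z<\delta)\le\delta$, $2^K\ge(2n)^k$ and $2^k\ge(n/\delta)^4$. The outputs differ with probability at most
\[
\eta(1+n^{k+1})+\delta+\frac{n}{\eta\delta2^K}\le2\delta+\frac{2n^2}{\delta^22^k}\le3\delta.
\]

\paragraph{Step 2: the outputs of Processes 2 and 3 are within $3\delta$ in total variation.}
Now condition on $\zeta_z$ and $T$ instead. Whether $z$ is present just before time $t$ is then a deterministic function of the earlier departures from $Z$. So Processes 0, 2 and 3 are rate systems for the people in $Z$.

The rates of Processes 2 and 3 differ only while $z$ is present, and the integral of $\lambda_z$ over that period is at most $\zeta_z$. By Lemma~\ref{lem:one}, along any history and for each $i$, the integral of the absolute difference of the two rates is at most $2^{-k}(T+\zeta_z)$.

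Drive both systems by the same $W_i$ and the same marks. They agree until a mark falls between the two rates. Since $\E W_i=1$, this has probability at most $n2^{-k}(T+\zeta_z)$. Each of $T$ and $\zeta_z$ exceeds $1/\delta$ with probability at most $\delta$. The total failure probability is therefore at most $2\delta+2n2^{-k}/\delta\le3\delta$.

\paragraph{Step 3: Processes 3 and 0 are indistinguishable on $Z$.}
Keep $\zeta_z$ and $T$ fixed, and take any history of the people in $Z$. After $z$ has gone, the two rate systems are equal. The sets $S+z$ visited while she is present form a decreasing chain on which $h_z\le g_z\le2c\tau$. Let $m_i^*$ be the largest value of $m_i$ over the sets of this chain that contain $i$, or $0$ if there are none. By Lemma~\ref{lem:max} and the triangle inequality,
\[
\Big(\sum_i(m_i^*)^2\Big)^{1/2}\le2\ell\sqrt{2c\tau}.
\]
By Lemma~\ref{lem:one}, the hypothesis of Lemma~\ref{lem:compose} holds with $\Delta_i=20K\sqrt c\,m_i^*$ and $B=57\,k\ell^2c\sqrt\tau$. Here $12BL\le c\epsilon_*\le1$, so $B\le1/8$. Hence the histories of $Z$ in Processes 3 and 0 are $(c\epsilon_*,\delta)$-indistinguishable, and so are the sets of survivors in $Z$. This persists after averaging over $\zeta_z$ and $T$.

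Combining the three steps gives an additive error of at most $\delta+6e^{c\epsilon_*}\delta\le18\delta$ in each direction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stay}]
Recall that $\omega^k=(n/\delta)^4$. A person with exposure at most $1/\omega$ leaves with intensity at most $\lambda_i\le2\omega^{-k}$. The expected number of such departures is at most $2n\omega^{-k}\E T\le\delta$. This proves the first claim.

For the second, condition on $W$. In a state where some $e_i>\omega$, the deadline precedes the next departure with probability at most $1/(W_i\omega^k)$. At most $n$ nonempty states are visited, and $\min_iW_i\ge\delta/n$ with probability at least $1-\delta$. So the failure probability is at most $\delta+n^2/(\delta\omega^k)\le2\delta$.

For the third, $\nu=\tau$ gives $e_i=g_i/(c_i\tau)$, which is nonincreasing in the set. The first member of $\Core(\tau/\omega)$ to leave would have exposure at most $1/\omega$, contradicting the first claim. The upper inclusion is the second claim. Finally, $S+i$ is contained in the set from which $i$ left, so $e_i(S+i)>1/\omega$.
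\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convert}]
Let $S^+=\Peel(Z+z)$ and $S=\Peel(Z)$. Condition on $S^+$. If $z\notin S^+$, then $S^+=S^+-z$. If $z\in S^+$ and $S^+$ is settled, the hypothesis applies. By Proposition~\ref{prop:stay},
\[
\big(S^+-z,\ \cA(S^+)\big)\approx_{\epsilon_\cA,\,3\delta}\big(S^+-z,\ \cA(S^+-z)\big).
\]
By Theorem~\ref{thm:main} and post-processing, the right side is $(c_z\epsilon_*,18\delta)$-indistinguishable from $(S,\cA(S))$. Chaining the two relations gives an additive error of at most $(3+18e)\delta\le52\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ops}]
Let $S\ni z$ be settled, so that $h_z\le g_z\le2c_z\tau\le1/2$ and $s_z\le2c_z\nu$. Put $H=X_S^TX_S$. Since $h_z<1$, deleting $z$ does not change the row space, and we work in that space. By the Sherman--Morrison formula, the two least squares fits differ by $H^{-1}x_zr_z/(1-h_z)$. If $\RSS(S)=0$, the two outputs are the same point.

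Otherwise whiten by the covariance for $S$. The covariance for $S-z$ becomes $q(I-ww^T)^{-1}$, where $\|w\|^2=h_z$ and $q=1-s_z/(1-h_z)$. Thus Lemma~\ref{lem:gauss} applies with
\begin{equation}\label{eq:ab}
a=\frac{\sqrt{\gamma n\,h_zs_z}}{1-h_z}\le4c_z\sqrt{\gamma n\tau\nu},\qquad b=2h_z+2s_z\sqrt d\le4c_z(\tau+\nu\sqrt d).
\end{equation}
Its conditions $a\le1$ and $b\le1/2$ follow from $\epsilon_z\le1$ when $C$ is large. Corollary~\ref{cor:convert} gives the first statement.

In the Gaussian model, the column space of $[X,\mathbf y]$ is a uniformly random $(d+1)$-dimensional subspace of $\R^n$, and $u^Z$ is a uniformly random unit vector. By chi-squared tail bounds and a union bound, with probability at least $1-\delta$ all exposures in $Z$ are at most $1/2$ for
\[
\tau=C\,\frac{d+\log(n/\delta)}n,\qquad \nu=C\,\frac{\log(n/\delta)}n.
\]
By Proposition~\ref{prop:stay}, nobody then leaves, except with probability $\delta$. The assumption on $n$ makes $\epsilon_*$ and the second term of $\epsilon_{\rm OPS}$ at most $\epsilon/3$ each. Choose $\gamma$ so that the first term is $\epsilon/3$. Then $1/\gamma=\tilde O(d/(n\epsilon^2))$.

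Let $\bar\theta$ be the draw \eqref{eq:ops} with $S=Z$. It is unbiased, and $\E[\RSS(Z)\mid X]=(n-d)\sigma^2$. So its conditional risk is at most $(1+1/\gamma)\sigma^2\tr[(X^TX)^{-1}]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:report}]
Let $S\ni z$ be settled, and use primes for $S-z$. By Lemma~\ref{lem:delete}, together with $\Gamma_{iz}^2\le g_ig_z\le2c_i\tau g_z$ and $\sum_i\Gamma_{iz}^2=g_z$,
\[
\sum_{i\ne z}\Big(\frac{g_i'-g_i}{c_i\tau}\Big)^2\le\sum_{i\ne z}\frac{4\Gamma_{iz}^4}{c_i^2\tau^2}\le\frac{8g_z^2}\tau\le32c_z^2\tau.
\]
The formula for $u_i'$ in the proof of Lemma~\ref{lem:one} gives
\[
\Big(\sum_{i\ne z}(u_i'-u_i)^2\Big)^{1/2}\le(q^{-1/2}-1)+\frac{\sqrt{h_zs_z}}{\sqrt q\,(1-h_z)}\le Cc_z\sqrt{\tau\nu}.
\]
The noise covariance of the other people's reports does not depend on $z$. Apply Lemma~\ref{lem:gauss} with $a=O(c_z\sqrt\tau/\alpha)$ and $b=0$, and then Corollary~\ref{cor:convert}.
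\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Suppose that the first event of Proposition~\ref{prop:stay} holds and that at least $m$ people leave. Each of the first $m$ has $g_i>\tau/2$ or $s_i>\nu/2$ when she leaves. Restricted to the range of $M(Z)$, the matrices $M(S)$ remain invertible during these departures. Each departure multiplies their determinant by $1-g_i$, and multiplies $\RSS$ by at most $1-s_i$.

By hypothesis, the determinant falls by a factor of at most $\kappa^{d+1}$ in total. Since $\RSS(S)=\min_\theta(\theta,-1)^TM(S)(\theta,-1)$, it falls by a factor of at most $\kappa$. (If $\RSS(Z)=0$, all shares are zero.) So at most $2(d+1)\tau^{-1}\log\kappa$ departures are of the first kind, and at most $2\nu^{-1}\log\kappa$ are of the second. This contradicts the choice of $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
By invariance, take $\Sigma=I$. Let $\psi(\rho)=\P(\chi^2_{d+2}\le\rho)$ and $Z_\rho=\{i:\|x_i\|^2\le\rho\}$. We have $\E[xx^T;\|x\|^2\le\rho]=\psi(\rho)I$. So $G(Z_\rho)/n\to\psi(\rho)I$ in probability for each fixed $\rho\in(0,\infty]$. The statements below hold with probability tending to $1$.

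If $t>t_*$, every leverage within $Z_{\rho_*}$ is at most $(t_*+o(1))/n\le\tau/\omega$. Hence $Z_{\rho_*}\subseteq\Core(\tau/\omega)$.

If $t<t_*$, fix $t'\in(t,t_*)$. Set $\rho_0=\infty$ and $\rho_{j+1}=t'\psi(\rho_j)$. Then $\rho_1=t'$ and $\rho_{j+1}\le(t'/t_*)\rho_j$, so $\rho_j\to0$. If $\Core(\omega\tau)\subseteq Z_{\rho_j}$, each member of the core satisfies
\[
\|x_i\|^2\le\omega\tau\,\|G(Z_{\rho_j})\|_{\rm op}\le\rho_{j+1}.
\]
By induction, the core lies in $Z_{\rho_j}$ for every fixed $j$. For large $j$ this set has fewer than $n/t'$ members. The leverages in a nonempty core sum to at least $1$, so such a core has at least $1/(\omega\tau)\ge n/t'$ members. The core is therefore empty.

In both cases Proposition~\ref{prop:stay} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
In a settled set, deleting $z$ preserves the range of $G(S)$, and $x_z^TG(S)^+x_z\le2\tau$. For the sum, Lemma~\ref{lem:gauss} applies with $a=\epsilon\sqrt{2/L}$ and $b=2\tau$.

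For the second claim, let $\hat G$ be the empirical second moment of $N=\lceil C(d+L)/\alpha^2\rceil$ independent draws from $\cN(0,G(S))$. Lemma~\ref{lem:gauss} applies to the concatenated draws with $a=0$ and $b=2\tau\sqrt N=O(\epsilon/L)$. In both cases Corollary~\ref{cor:convert} gives privacy.

By the standard bound for Gaussian sample covariances \citep[Section 4.7]{vershynin}, we have $(1-\alpha)G(S)\preceq\hat G\preceq(1+\alpha)G(S)$ with probability at least $1-\delta$. Now apply Proposition~\ref{prop:stay}.
\end{proof}

\section{Technical lemmas}

Both lemmas are standard. We give proofs that cover singular designs.

\begin{lemma}[Deleting a row]\label{lem:delete}
For $S\subseteq Z$, let $P_S$ be the orthogonal projection of $\R^Z$ onto the space of vectors $v$ supported on $S$ with $X^Tv=0$. Then $P_S$ equals $I-\Pi^S$ on the coordinates in $S$ and is zero elsewhere, and its range grows with $S$. In particular $h_i(S)$ is nonincreasing in $S$, and the same holds for $g_i(S)$. If $z\in S$ and $g_z(S)<1$, then for $i\in S-z$,
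\[
g_i(S-z)=g_i+\frac{\Gamma_{iz}^2}{1-g_z},\qquad r_i^{S-z}=r_i+\frac{\Pi_{iz}r_z}{1-h_z},\qquad \RSS(S-z)=\frac{1-g_z}{1-h_z}\,\RSS(S),
\]
where the right sides are evaluated at $S$.
\end{lemma}

\begin{proof}
The first statements follow from the definition and from $h_i(S)=1-(P_S)_{ii}$. A vector $v$ in the range of $P_S$ has $v_z=\langle v,P_S\mathbf 1_z\rangle$. So deleting $z$ removes exactly the direction $P_S\mathbf 1_z$ from the range:
\[
P_{S-z}=P_S-\frac{P_S\mathbf 1_z\mathbf 1_z^TP_S}{1-h_z}.
\]
Applying this to $\mathbf y$ gives the second formula. It also gives $\RSS(S-z)=\RSS(S)-r_z^2/(1-h_z)$, which is the third. Replacing $X$ by $[X,\mathbf y]$ and reading off the diagonal gives the first formula and the monotonicity of $g_i$.
\end{proof}

\begin{lemma}[Nearby Gaussians]\label{lem:gauss}
If $\|v\|\le a\le1$ and $\|\Sigma-I\|_F\le b\le1/2$, then $\cN(0,I)\approx_{\epsilon,\delta}\cN(v,\Sigma)$ with $\epsilon=C(a\sqrt L+bL)$.
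\end{lemma}

\begin{proof}
Let $D=\Sigma^{-1}-I$, so that $\|D\|_F\le2b$. At $\xi\sim\cN(0,I)$, the log-likelihood ratio is
\[
\tfrac12(\xi^TD\xi-\tr D)-v^T\Sigma^{-1}\xi+\tfrac12\big(\tr D-\log\det(I+D)\big)+\tfrac12v^T\Sigma^{-1}v.
\]
The last two terms are $O(b^2+a^2)$. By the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin}, the first term is $O(bL)$ except with probability $\delta/2$. By the Gaussian tail bound, the second is $O(a\sqrt L)$ except with probability $\delta/2$. For the other direction, whiten by the second Gaussian, which changes $a$ and $b$ by constant factors.
\end{proof}

\end{document}
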